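# A SHORT CONVERGENCE PROOF FOR THE PARALLEL PROXIMAL POINT METHOD IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorems of Butnariu and Iusem for the parallel proximal point method. The setting is a solvable convex problem in a reflexive Banach space, regularized by a totally convex, Fréchet differentiable function $f$ whose Bregman distance has bounded level sets. The proximal points of an iterate form a continuous curve, so their average belongs to every closed convex set containing that curve. Two such sets yield the main theorem, without measurable selections or subdifferential calculus. The original assumption that $D_f(z,\cdot)$ is convex for every optimal solution $z$ is weakened along the way: if $y\mapsto\langle f'(y),y-z\rangle$ is convex for one optimal solution $z$, the objective values converge to the minimum at the rate $O(1/k)$.

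Keywords: Proximal point method, Bregman distance, Totally convex function, Bochner integral, Reflexive Banach space.

## 1. INTRODUCTION

The proximal point method minimizes a convex function $g$ on a Hilbert space by passing from $x^k$ to the minimizer of $g+(\omega_k/2)\|\cdot-x^k\|^2$, where $\omega_k>0$ (see [17]). The quadratic term can be replaced by the *Bregman distance*

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle \tag{1.1}$$

of a differentiable convex function $f$. The resulting method was analyzed in $\mathbb R^n$ in [10], [11] and [13], and in Banach spaces in [1], [4] and [9].

Butnariu and Iusem [8] introduced a version which uses many values of the parameter at each step. Consider the problem

$$\text{minimize } g(x) \text{ subject to } x\in C, \tag{1.2}$$

where $C$ is a closed convex subset of a reflexive Banach space $B$. For $x\in C$ and $\omega>0$, put

$$T_\omega(x)=\operatorname{argmin}\{g(y)+\omega D_f(y,x);\ y\in C\}. \tag{1.3}$$

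Fix $b>0$ and probability measures $\lambda_k$ on $(0,b]$, each defined on a $\sigma$-algebra containing the Borel sets. The *parallel proximal point method* is

$$x^0\in C,\qquad x^{k+1}=\int_0^b T_\omega(x^k)\,d\lambda_k(\omega), \tag{1.4}$$

with a Bochner integral. It is called *sequential* if each $\lambda_k$ is concentrated at a point $\omega_k$.

Under the assumptions recalled in Section 2, the main theorem of [8] says that (1.4) is well defined and decreases $g$. It also says that (1.4) generates a bounded minimizing sequence when $D_f(z,\cdot)$ is convex for every optimal solution $z$. A second theorem gives conditions for convergence of the iterates.

The sequential case has a well-known short analysis, due to Chen and Teboulle [11]. For the parallel case, the only proof we know is the original one. It obtains the optimality condition for (1.3) from a sum rule for subdifferentials, and the existence of the integral from a measurable selection theorem [2, Theorem 8.2.11]. It then checks the integrability of three composite functions and applies Jensen's inequality to each. Several properties of moduli of convexity are imported from other papers.

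Our proof rests on the fact that $\omega\mapsto T_\omega(x)$ is bounded and norm continuous. Its integral therefore exists and belongs to every closed convex set containing the curve. Once the curve is lifted to the epigraph of $g$, this gives the first part of the main theorem. For the second part we observe that, when $z$ is optimal, the whole curve lies in

$$\{y\in C;\ g(y)-g(z)+b\langle f'(y)-f'(x),y-z\rangle\le 0\}. \tag{1.5}$$

This set does not depend on $\omega$, and it is convex under a weaker hypothesis than that of [8]. Finally, all the conditions in the second theorem of [8] turn out to imply the first of them, so one argument covers every case.

The individual tools are classical, and we prove them where they are needed. The three-point identity and its telescoping use come from [11]; for the resulting $O(1/k)$ rate in the sequential case see [11] and [15]. The variational inequality for (1.3) is standard [14, Chapter II]. So is the mean value property of the Bochner integral [12, Chapter II], which is Jensen's inequality in geometric form and is used in [8] to show that $x^{k+1}\in C$. Lemma 1 is a known property of total convexity [9, Chapter 1]. Comparing two values of the parameter is a familiar device for resolvents, and it gives monotonicity in [8, Proposition 2]; see [5] and [7] for further results on the dependence on the parameter. The argument identifying the weak limit is that of [8, Lemma 6]. Our contribution is the reduction of the parallel method to the two convex sets above, and the reduction of the second theorem to a single case.

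## 2. A CONVERGENCE ANALYSIS OF THE PROXIMAL POINT METHOD

We work under the assumptions of [8]:

(A) $B$ is a reflexive real Banach space.

(B) $C\subseteq B$ is nonempty, closed and convex, and $g:C\to\mathbb R$ is convex, lower semicontinuous and bounded below.

(C) $f:B\to(-\infty,+\infty]$ is convex, and the interior $\mathcal D^\circ$ of its domain $\mathcal D$ contains $C$. On $\mathcal D^\circ$, $f$ is Fréchet differentiable and totally convex. The sets $\{y\in C;\ D_f(z,y)\le\alpha\}$ are bounded for all $z\in C$ and $\alpha\ge0$.

Here *total convexity* means that

$$\nu_f(x,t):=\inf\{D_f(y,x);\ y\in\mathcal D,\ \|y-x\|=t\}>0$$

for all $x\in\mathcal D^\circ$ and $t>0$. The function $f$ is *uniformly convex* if, for all $t>0$,

$$\mu_f(t):=\inf\frac{\alpha f(y)+(1-\alpha)f(x)-f(\alpha y+(1-\alpha)x)}{\alpha(1-\alpha)}>0,$$

where the infimum is over $\alpha\in(0,1)$ and $x,y\in\mathcal D$ with $\|y-x\|=t$. We do not need $B$ to be separable or the measures $\lambda_k$ to be complete.

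Write $g^*=\inf_C g$. For an optimal solution $z$ of (1.2), we consider the condition

(H) Either the function $\psi_z(y):=\langle f'(y),y-z\rangle$ is convex on $C$, or the method is sequential.

Since

$$\psi_z=D_f(z,\cdot)+f-f(z),$$

condition (H) holds whenever $D_f(z,\cdot)$ is convex on $C$. The next result therefore contains [8, Theorem 1].

**Theorem 1.** *Assume* (A)–(C) *and that* (1.2) *has an optimal solution.*

(I) *For every $x^0\in C$, the iterates* (1.4) *are well defined and lie in $C$. The sequence $\{g(x^k)\}$ is nonincreasing and convergent, and*

$$g(x^k)-g(x^{k+1})\ge\int_0^b\omega D_f(T_\omega(x^k),x^k)\,d\lambda_k(\omega). \tag{2.1}$$

(II) *If some optimal solution $z$ satisfies* (H), *then*

$$0\le g(x^k)-g^*\le\frac{b\,D_f(z,x^0)}{k}\quad(k\ge1),\qquad \sum_{k=0}^\infty D_f(x^{k+1},x^k)\le D_f(z,x^0). \tag{2.2}$$

*In particular, $g(x^k)\to g^*$ and $D_f(x^{k+1},x^k)\to0$. The sequence $\{x^k\}$ is bounded and has weak accumulation points, all of which are optimal. If, in addition, $f$ is uniformly convex, then $\|x^{k+1}-x^k\|\to0$.*

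For the sequential method (H) is automatic, and we recover [8, Corollary 1].

**Corollary 1.** *Assume* (A)–(C) *and that* (1.2) *has an optimal solution. The sequential method has all the properties listed in Theorem 1, with* (2.1) *taking the form $g(x^k)-g(x^{k+1})\ge\omega_kD_f(x^{k+1},x^k)$.*

Convergence of the iterates involves the following conditions from [8], in which $\rightharpoonup$ denotes weak convergence.

(a) Whenever $u^k,v^k\in C$, $u^k\rightharpoonup u$, $v^k\rightharpoonup v$ and $\liminf_k\langle f'(u^k)-f'(v^k),u-v\rangle=0$, one has $u=v$.

(b) The restriction of $f'$ to $C$ is sequentially continuous from the weak to the weak\* topology.

(c) Whenever $u^k\in C$ and $u^k\rightharpoonup u$, one has $\limsup_k\langle f'(u^k),u^k-u\rangle\le0$.

(d) $B$ is finite dimensional.

(e) $C$ is compact.

**Theorem 2.** *Assume* (A)–(C), *that* (1.2) *has an optimal solution, and that every optimal solution satisfies* (H).

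(I) *Under* (a) *or* (b), *the sequence $\{x^k\}$ converges weakly to an optimal solution.*

(II) *Under* (c), (d) *or* (e), *it converges in norm to an optimal solution.*

This contains [8, Theorem 2], where (c) gives weak convergence, and gives norm convergence when $f$ is also uniformly convex.

## 3. PROOFS OF THEOREMS 1 AND 2

Besides dominated convergence, we use two textbook facts.

- Closed convex sets are weakly closed, and bounded closed convex subsets of a reflexive space are weakly compact and weakly sequentially compact. In particular, a lower semicontinuous convex function attains its minimum on such a subset, if it is nonempty.
- The derivative of a convex function which is Fréchet differentiable on an open convex set is norm-to-norm continuous there [16, Section 2].

Expanding (1.1) gives the three-point identity

$$\langle f'(y)-f'(x),z-y\rangle=D_f(z,x)-D_f(z,y)-D_f(y,x),\qquad x,y,z\in C. \tag{3.1}$$

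Its case $z=x$ shows that

$$D_f(y,x)\le\langle f'(y)-f'(x),y-x\rangle. \tag{3.2}$$

The first lemma is all that we need from total convexity.

**Lemma 1.** *If $x,y\in C$ and $\|y-x\|\ge t>0$, then*

$$D_f(y,x)\ge\frac{\|y-x\|}{t}\,\nu_f(x,t). \tag{3.3}$$

*Hence, for fixed $x\in C$, the level sets of $D_f(\cdot,x)$ in $C$ are bounded, and any sequence $y^n\in C$ with $D_f(y^n,x)\to0$ converges to $x$ in norm.*

**Proof.** Let $s=t/\|y-x\|$. The function $D_f(\cdot,x)$ is convex and vanishes at $x$, so

$$\nu_f(x,t)\le D_f(x+s(y-x),x)\le sD_f(y,x).$$

Both consequences follow because $\nu_f(x,t)>0$. □

The second lemma is all that we need from integration theory.

**Lemma 2.** *Let $Q$ be a closed convex subset of a Banach space, and let $\gamma:(0,b]\to Q$ be bounded and continuous. Then $\gamma$ is Bochner integrable with respect to each $\lambda_k$, and $\int_0^b\gamma\,d\lambda_k\in Q$.*

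**Proof.** Let $\gamma_n$ equal $\gamma(jb/n)$ on $((j-1)b/n,\,jb/n]$, for $j=1,\dots,n$. These step functions converge to $\gamma$ pointwise and boundedly, so $\int\|\gamma_n-\gamma\|\,d\lambda_k\to0$. Thus $\gamma$ is integrable, and its integral is the limit of the vectors $\int\gamma_n\,d\lambda_k$. Each of these is a convex combination of points of $Q$. □

We now show that Lemma 2 applies to the proximal points.

**Lemma 3.** *Suppose that* (1.2) *has an optimal solution, and fix $x\in C$. For every $\omega>0$, the minimizer $u_\omega=T_\omega(x)$ exists and is unique. It satisfies*

$$g^*\le g(u_\omega)\le g(x)-\omega D_f(u_\omega,x), \tag{3.4}$$

$$g(u_\omega)-g(y)\le\omega\langle f'(u_\omega)-f'(x),y-u_\omega\rangle\quad\text{for all } y\in C. \tag{3.5}$$

*The curve $\omega\mapsto u_\omega$ is bounded and norm continuous on $(0,+\infty)$.*

**Proof.** Let $z$ be optimal, and put $\Phi_\omega=g+\omega D_f(\cdot,x)$. The set

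$$K=\{y\in C;\ D_f(y,x)\le D_f(z,x)\}$$

contains $z$, is closed and convex, and is bounded by Lemma 1. On $C\setminus K$ we have $\Phi_\omega>\Phi_\omega(z)$. So $\Phi_\omega$ attains its minimum over $C$, and all its minimizers lie in $K$, which does not depend on $\omega$.

Let $u_\omega$ be any minimizer. Comparing it with $x$ gives (3.4). For $y\in C$, the convexity of $g$ shows that

$$t\mapsto(1-t)g(u_\omega)+tg(y)+\omega D_f(u_\omega+t(y-u_\omega),x)$$

is at least $\Phi_\omega(u_\omega)$ on $[0,1]$, with equality at $t=0$. Its right derivative at $0$ is therefore nonnegative, which is (3.5).

Write (3.5) for $(\omega,y)=(\alpha,u_\beta)$ and for $(\omega,y)=(\beta,u_\alpha)$, divide by $\alpha$ and $\beta$ respectively, and add. Together with (3.2) and (3.4), this gives

$$D_f(u_\alpha,u_\beta)\le\Big(\frac1\alpha-\frac1\beta\Big)\big(g(u_\beta)-g(u_\alpha)\big)\le\Big|\frac1\alpha-\frac1\beta\Big|\,(g(x)-g^*).$$

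This holds for any minimizers of $\Phi_\alpha$ and $\Phi_\beta$. By Lemma 1, taking $\alpha=\beta$ proves uniqueness, and letting $\alpha\to\beta$ proves continuity. □

**Proof of Theorem 1.** Suppose that $x=x^k\in C$ has been constructed, and write $u_\omega=T_\omega(x)$.

(I) By Lemma 3, the curve

$$\omega\mapsto\big(u_\omega,\ g(x)-\omega D_f(u_\omega,x)\big),\qquad 0<\omega\le b,$$

is bounded and continuous, and it lies in the closed convex set $\{(y,r)\in C\times\mathbb R;\ g(y)\le r\}$. By Lemma 2, its integral exists and lies in the same set. This says exactly that $x^{k+1}$ exists, belongs to $C$ and satisfies (2.1). Consequently $\{g(x^k)\}$ is nonincreasing, and it converges because it is bounded below.

(II) Let $z$ be an optimal solution satisfying (H), and let $Q$ be the set (1.5). For $0<\omega\le b$, inequality (3.5) gives

$$0\le g(u_\omega)-g(z)\le\omega\langle f'(u_\omega)-f'(x),z-u_\omega\rangle.$$

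The pairing on the right is thus nonnegative, so we may replace the factor $\omega$ by $b$. Hence $u_\omega\in Q$.

It follows that $x^{k+1}\in Q$. In the sequential case this is because $x^{k+1}=u_{\omega_k}$. Otherwise, $Q$ is a level set of $g+b\psi_z$ plus a continuous affine function. It is then closed and convex, and Lemma 2 applies.

By (3.1), the relation $x^{k+1}\in Q$ reads

$$\frac{g(x^{k+1})-g^*}{b}+D_f(x^{k+1},x^k)\le D_f(z,x^k)-D_f(z,x^{k+1}). \tag{3.6}$$

Both terms on the left are nonnegative. Summing over $k$ and using the monotonicity of $\{g(x^k)\}$, we get (2.2). Also, $\{D_f(z,x^k)\}$ is nonincreasing, so $\{x^k\}$ is bounded by (C) and has weak accumulation points by (A). For every $\varepsilon>0$, the sequence eventually stays in the weakly closed set $\{y\in C;\ g(y)\le g^*+\varepsilon\}$. Therefore all these points are optimal.

Finally, letting $\alpha\to0$ in the quotient which defines $\mu_f$ shows that $\nu_f(x^k,t)\ge\mu_f(t)$. By (3.3), $\|x^{k+1}-x^k\|\ge t$ then implies $D_f(x^{k+1},x^k)\ge\mu_f(t)$. If $f$ is uniformly convex, (2.2) shows that, for each $t>0$, this happens for only finitely many $k$. □

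For Theorem 2 we introduce one more condition:

(K) Every weakly convergent sequence in $C$ converges in norm.

**Lemma 4.** *Each of* (c), (d) *and* (e) *implies* (K). *Moreover,* (K) *implies* (b), *and* (b) *implies* (a).

**Proof.** It is clear that (d) and (e) imply (K). Assume (c), and let $u^k\rightharpoonup u$ in $C$. By (3.2),

$$0\le D_f(u^k,u)\le\langle f'(u^k),u^k-u\rangle-\langle f'(u),u^k-u\rangle.$$

The upper limit of the right side is at most $0$, so $u^k\to u$ in norm by Lemma 1.

Next, (K) implies (b) because $f'$ is continuous. Under (b), the lower limit in (a) equals $\langle f'(u)-f'(v),u-v\rangle$. By (3.2) and Lemma 1, this is positive unless $u=v$. □

**Proof of Theorem 2.** By Lemma 4, condition (a) holds in all cases. Suppose that $x^{i_k}\rightharpoonup u$ and $x^{j_k}\rightharpoonup v$ along two subsequences. By Theorem 1, $u$ and $v$ are optimal, so (3.6) holds with $z=u$ and with $z=v$. Hence $\{D_f(u,x^k)\}$ and $\{D_f(v,x^k)\}$ converge, and so does

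$$\langle f'(x^k),u-v\rangle=D_f(v,x^k)-D_f(u,x^k)+f(u)-f(v).$$

Thus $\langle f'(x^{i_k})-f'(x^{j_k}),u-v\rangle\to0$, and (a) gives $u=v$. The bounded sequence $\{x^k\}$ therefore converges weakly to an optimal solution. Under (c), (d) or (e), condition (K) holds, and the convergence is in norm. □

## 4. COMMENTS AND APPLICATIONS

The proof in [8] averages $D_f(z,T_\omega(x))$ and $D_f(T_\omega(x),x)$ separately, which is why it needs $D_f(z,\cdot)$ to be convex. Our proof splits the pairing in (1.5) into Bregman distances only after the average has been taken. The resulting hypothesis is strictly weaker, as the Burg entropy shows. (For convexity of Bregman distances in their second variable, see [3].)

**Proposition 1.** *Let $B=\mathbb R^n$ and $C=[1,+\infty)^n$. Let $f(y)=-\sum_i\log y_i$ on $\mathcal D=[1/2,+\infty)^n$, and $f=+\infty$ elsewhere. Then* (C) *holds. For every $z\in C$, the function $\psi_z$ is convex on $C$, while $D_f(z,\cdot)$ is not.*

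**Proof.** The function $f$ is continuous and strictly convex on $\mathcal D$, and smooth on $\mathcal D^\circ$. The sets $\{y\in\mathcal D;\ \|y-x\|=t\}$ are compact, so $f$ is totally convex. We have

$$D_f(z,y)=\sum_{i=1}^n\Big(\frac{z_i}{y_i}+\log\frac{y_i}{z_i}-1\Big),\qquad \psi_z(y)=\sum_{i=1}^n\frac{z_i}{y_i}-n.$$

Each term of the first sum is nonnegative and tends to infinity with $y_i$, which gives (C). The function $\psi_z$ is convex on $C$. The second derivative of $D_f(z,\cdot)$ with respect to $y_i$ is $(2z_i-y_i)/y_i^3$, which is negative for $y_i>2z_i$. □

For this $f$ and $C$, Theorem 2 shows that the parallel method converges for every convex lower semicontinuous $g:C\to\mathbb R$ which has a minimizer, and for every choice of the measures $\lambda_k$ on $(0,b]$. We make no claim that (H) can be omitted in general.

Lemma 4 also clarifies condition (c). The step from (c) to (K) is the property $(S)_+$ of monotone operator theory (cf. [6]) for the operator $f'$. It shows that (c) restricts the feasible set rather than the function $f$.

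**Proposition 2.** *Under* (A)–(C), *condition* (c) *holds if and only if every bounded closed subset of $C$ is compact.*

**Proof.** By Lemma 4, (c) implies (K). The converse follows from the continuity of $f'$. Since $B$ is reflexive and $C$ is weakly closed, (K) holds exactly when every bounded sequence in $C$ has a norm convergent subsequence. □

In particular, (c) fails whenever $B$ is infinite dimensional and $C$ has an interior point. If $C=B$ is an infinite dimensional Hilbert space and $f=\|\cdot\|^2$, then (a) and (b) hold but (c) does not. This separates (c) from the other two conditions, whose mutual relationship was left undecided in [8, Section 4].
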